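# Graphoid closure beyond two statements: A complexity dichotomy for supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphoid closure of two conditional independence statements is known in closed form. We determine when an efficient description survives for arbitrarily many statements, in terms of their *supports*, that is, the sets of variables they mention. Suppose that the supports are hierarchical, as always happens when there are at most two distinct supports. Then the closure is given by a separation criterion, implication is decidable in polynomial time, and the fast closure is computable in time polynomial in input and output size. For every other intersection pattern of the supports, implication is EXPTIME-complete, already with three supports and $O(\log n)$ statements on $n$ variables. Consequently, time doubly exponential in the number of statements is necessary, and it is also sufficient up to a polynomial factor in $n$. All results concern derivability by the graphoid rules.

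**Keywords:** Conditional independence; Graphoid; Fast closure; Implication problem; Dichotomy

## 1. Introduction

The graphoid rules hold for conditional independence under every strictly positive probability, and they are a standard tool for deriving independence statements from a given set $J$. The closure of $J$ is usually too large to list. Studený [14,15] therefore proposed, for semi-graphoids, to keep only its dominant statements. Baioletti, Busanello and Vantaggi [2] developed this approach for graphoids and called the resulting basis the *fast closure*. Their central result [2, Theorem 29] describes the closure of two statements by an explicit list of at most eleven. For larger sets they iterate this description, without a polynomial bound on the running time.

Direct descriptions are known for some structured sets. Statements with a common support are described by one undirected graph, and their implication problem is polynomial [5,11]. Input lists of acyclic directed graphs and of chain graphs are described by separation criteria [6,16,17]. Closest to the positive part of this paper is the work of Paz, Geva and Studený [10]. They use annotated graphs to represent the closure of certain sequences of undirected graphs on increasing vertex sets.

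On the negative side, semi-graphoid derivations can be exponentially long [9]. Probabilistic implication, which is a different problem, is undecidable [7], and it is co-NEXPTIME-hard for bounded cardinalities [8]. We know of no published lower bound for graphoid implication with a bounded number of supports, or in terms of the number of premises.

Our aim is to find exactly how far the two-statement theorem extends. We replace "two statements" by "any number of statements with two supports", and more generally with hierarchical supports. No compatibility among the statements is assumed. We then prove that every other intersection pattern of supports gives an EXPTIME-complete implication problem. The hard instances have only three supports and logarithmically many statements. This yields an unconditional doubly exponential lower bound in the number of statements, whatever representation of the closure is used.

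Section 2 fixes notation and translates graphoids into families of graphs. Section 3 treats hierarchical supports, and Section 4 treats three supports. Section 5 derives the dichotomy and the bounds in the number of statements. Section 6 concludes.

## 2. Graphoids

### 2.1. Triples and closure

Let $S$ be a set of $n$ variables. A *triple* $\theta=(A,B,C)$ consists of disjoint subsets of $S$ with $A,B\neq\emptyset$. Its *support* is $A\cup B\cup C$. A *graphoid* is a set of triples closed under the following rules:

- G1: $(A,B,C)\vdash(B,A,C)$;
- G2: $(A,B\cup D,C)\vdash(A,B,C)$;
- G3: $(A,B\cup D,C)\vdash(A,B,C\cup D)$;
- G4: $(A,B,C\cup D),\ (A,D,C)\vdash(A,B\cup D,C)$;
- G5: $(A,B,C\cup D),\ (A,D,C\cup B)\vdash(A,B\cup D,C)$.

The *closure* $\bar J$ is the least graphoid containing $J$. The *implication problem* asks, given $J$ and $\theta$, whether $\theta\in\bar J$. It lies in EXPTIME, since there are at most $4^n$ triples.

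Write $\theta'\sqsubseteq\theta$ if $\theta'$ follows from $\theta$ by G1–G3. By [2, Proposition 1], this means that $C\subseteq C'\subseteq A\cup B\cup C$ and that, up to exchanging $A$ and $B$, we have $A'\subseteq A$ and $B'\subseteq B$. For a set $M$, the notation $\theta\sqsubseteq M$ means that $\theta\sqsubseteq\tau$ for some $\tau\in M$. The *fast closure* $J_*$ is the set of $\sqsubseteq$-maximal triples of $\bar J$, where $(A,B,C)$ and $(B,A,C)$ are identified.

We use generalized contraction and intersection in the following form.

**Proposition 1** ([2, Propositions 8 and 9]; see also [15]). *From two triples $\theta_1,\theta_2$ one can compute in polynomial time a set $\mathrm{Der}(\theta_1,\theta_2)$ of at most twelve triples of their closure, with these properties.*

1. *If $\tau$ is obtained by one application of G4 or G5 to triples $\theta_1'\sqsubseteq\theta_1$ and $\theta_2'\sqsubseteq\theta_2$, then $\tau\sqsubseteq \mathrm{Der}(\theta_1,\theta_2)$.*
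2. *The components of its members are formed from those of $\theta_1,\theta_2$ by unions, intersections and differences.*

### 2.2. Graphoids as families of graphs

Graphs are undirected unless stated otherwise. The *status* of a pair $xy$ in a graph is either "edge" or "missing". Let $F$ be a graph on $U$ and let $Z\subseteq U$. We denote by $F^Z$ the graph on $Z$ in which two vertices are adjacent when $F$ joins them by a path with no interior vertex in $Z$.

**Definition 2.** For graphs $F$ on $U$ and $F'$ on $U\setminus D$, write $F\rhd F'$ if every vertex of $U\setminus D$ without an $F$-neighbour in $D$ has the same neighbours in both graphs. A *system* is a family $(G_Z)_{Z\subseteq S}$, with $G_Z$ a graph on $Z$, such that $G_Z\rhd G_{Z\setminus\{u\}}$ for all $u\in Z$.

Equivalently, $F\rhd F'$ means that whenever a pair changes status, both its ends have $F$-neighbours in $D$.

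**Lemma 3.** *In a system, $Z\subseteq U$ implies $G_U\rhd G_Z$ and $G_Z\subseteq (G_U)^Z$.*

**Proof.** Remove the elements of $U\setminus Z$ one at a time. A vertex with no neighbour among them keeps its neighbours at every step. An edge created by removing $u$ joins two neighbours of $u$. Hence every edge of $G_Z$ expands to a walk of $G_U$ with interior outside $Z$. □

The next statement is a version of the known representations by multiple undirected graphs [13] and by elementary triples [12].

**Proposition 4.** *For every system, the triples $(A,B,C)$ such that $G_{A\cup B\cup C}$ has no edge between $A$ and $B$ form a graphoid. Every graphoid arises in this way.*

**Proof.** Rules G1, G3 and G5 preserve the support and are immediate. In G2 the vertices of $A$ have no neighbour in $D$, and in G4 they have no neighbour in $B$. By Lemma 3, removing that set does not change their neighbours, which proves both rules.

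Conversely, given a graphoid, let $xy$ be missing from $G_Z$ when $(x,y,Z\setminus\{x,y\})$ belongs to it. By G1, G3 and G5, the triple $(A,B,C)$ belongs to the graphoid exactly when all pairs between $A$ and $B$ are missing from $G_{A\cup B\cup C}$.

Suppose that $xu$ is missing from $G_Z$, and put $C=Z\setminus\{x,y,u\}$. Then $(x,y,C\cup\{u\})$ gives $(x,y,C)$ by G5 and G2. The reverse implication follows by G4 and G3. So the family is a system. □

We shall build systems by means of the following lemma.

**Lemma 5.** *Let $F\rhd F'$ be graphs on $U$ and $U'$. Let $u\in Z\subseteq U$ and $Z\setminus\{u\}\subseteq U'$. Suppose that $D=U\setminus U'$ is empty, or that it contains $u$ and induces a connected subgraph of $F$. Then $F^Z\rhd (F')^{Z\setminus\{u\}}$.*

**Proof.** Let $x\in Z\setminus\{u\}$ be nonadjacent to $u$ in $F^Z$. Let $R$ consist of $x$ and of the vertices reached from $x$ by paths of $F$ that avoid $Z\setminus\{x\}$. All $F$-neighbours of $R$ lie in $R\cup(Z\setminus\{u\})$.

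No vertex of $R$ belongs to $D$ or has a neighbour in $D$. Otherwise we could continue inside $D$ up to $u$, its only element in $Z$. So the vertices of $R$ have the same neighbours in $F'$. In both graphs of the conclusion, the neighbours of $x$ are therefore the neighbours of $R$ outside $R$. □

## 3. Closure for hierarchical supports

For $v\in S$, let $\sigma(v)$ be the set of supports of triples of $J$ that contain $v$.

**Definition 6.** The set $J$ is *hierarchical* if any two sets $\sigma(u),\sigma(v)$ are disjoint or comparable by inclusion.

The term is borrowed from the same condition on database queries [4]. Every $J$ with at most two distinct supports is hierarchical. So is every $J$ whose supports form a chain, or have all pairwise intersections equal. Throughout this section $J$ is hierarchical.

### 3.1. Branches and their graphs

Number the variables $1,\dots,n$ so that $|\sigma(v)|$ is nonincreasing. The *branch* of $v$ is
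$$S_v=\{v\}\cup\{u<v:\sigma(u)\cap\sigma(v)\neq\emptyset\}.$$

**Lemma 7.** *If $u\in S_v$, then $S_u=S_v\cap\{1,\dots,u\}$. Every support of $J$ is a branch.*

**Proof.** If $u<v$ and $\sigma(u)$ meets $\sigma(v)$, then $\sigma(u)\supseteq\sigma(v)\ne\emptyset$. For such $u,v$ and any $w<u$, it follows that $\sigma(w)$ meets $\sigma(u)$ exactly when it meets $\sigma(v)$. This proves the first claim.

Let $X$ be a support and let $v=\max X$. Every $u\in X$ has $X\in\sigma(u)\cap\sigma(v)$. Every $u\in S_v$ has $X\in\sigma(v)\subseteq\sigma(u)$. Hence $X=S_v$. □

If $S_v\neq\{v\}$, then $S_v\setminus\{v\}=S_{v^-}$, where $v^-=\max(S_v\setminus\{v\})$.

**Algorithm 1** Graphs of the branches

1. For every $v$, let $H_v$ be the complete graph on $S_v$.
2. For every $(A,B,C)\in J$ with support $S_v$, delete from $H_v$ all edges between $A$ and $B$.
3. While there are $v$ and $x,y\in S_v\setminus\{v\}$ such that $xv$ is missing from $H_v$ and $xy$ is an edge of exactly one of $H_v,H_{v^-}$, delete that edge.

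At most $n^3$ edges are deleted, so the algorithm is polynomial. From now on $H_v$ denotes its output.

Call the neighbours of $v$ in $H_v$ its *parents*, denoted $\mathrm{pa}(v)$, and call $v$ their *child*. Parents are smaller than their children. A set is *admissible* if it lies in a branch and contains the parents of its elements. Branches are admissible by Lemma 7. If $Z$ lies in a branch, let $\mathrm{An}(Z)$ be the least admissible set containing $Z$.

**Definition 8.** For admissible $U$ and $x,y\in U$, let $\mathrm{ch}_U(x,y)$ be the set of common children of $x,y$ in $U$. The pair $xy$ is missing from the graph $F_U$ on $U$ exactly when some branch $S_t$ containing $x,y$ satisfies
$$\mathrm{ch}_{S_t}(x,y)=\mathrm{ch}_U(x,y)\qquad\text{and}\qquad xy\text{ is missing from }H_t.$$

Thus the status of $xy$ in $F_U$ depends on $U$ only through $\mathrm{ch}_U(x,y)$. The construction is in the spirit of moralization [6] and of edge annotation [10].

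**Lemma 9.** *We have $F_{S_t}=H_t$ for all $t$. If $y\in U$, $x\in\mathrm{pa}(y)$ and $\mathrm{ch}_U(x,y)=\emptyset$, then $xy$ is an edge of $F_U$.*

**Proof.** For $x,y\in S_t$, put $t^*=\max(\{x,y\}\cup\mathrm{ch}_{S_t}(x,y))$. If $t>t^*$, one of $x,y$ is not a parent of $t$, so $xy$ has the same status in $H_t$ and $H_{t^-}$. Repeating this, its status in $H_t$ equals its status in $H_{t^*}$. Hence branches with the same common children of $x,y$ agree on $xy$, which proves the first claim. The second follows by comparing $U$ with $S_y$. □

**Lemma 10.** *Let $Z$ lie in a branch and let $u\in Z$. Put $U=\mathrm{An}(Z)$ and $U'=\mathrm{An}(Z\setminus\{u\})$. Then $F_U$ and $F_{U'}$ satisfy the hypotheses of Lemma 5.*

**Proof.** Suppose that $D=U\setminus U'$ is not empty. Every child in $U$ of an element of $D$ lies in $D$. Hence $u\in D$, and every element of $D$ is linked to $u$ by parent–child steps inside $D$.

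We claim that if $w\in D$ and $x\in\mathrm{pa}(w)$, then $F_U$ has a walk from $x$ to $w$ all of whose vertices after the first lie in $D$. We use downward induction on $w$. If $x,w$ have no common child in $U$, they are adjacent by Lemma 9. Otherwise, take a common child $w'>w$, which lies in $D$, and join the walks from $x$ to $w'$ and from $w$ to $w'$.

The claim shows that $D$ is connected. It also shows that a vertex $x\in U'$ without neighbours in $D$ has no children in $D$. For such $x$ we have $\mathrm{ch}_U(x,y)=\mathrm{ch}_{U'}(x,y)$ for all $y\in U'$. So $F_U\rhd F_{U'}$. □

### 3.2. Closure through separation

**Theorem 11.** *Let $J$ be hierarchical, and let $(A,B,C)$ be any triple, with support $X$. Then $(A,B,C)\in\bar J$ if and only if $X$ lies in a branch and $C$ separates $A$ from $B$ in $F_{\mathrm{An}(X)}$. In particular, implication from $J$ is decidable in time polynomial in $n$ and $|J|$.*

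**Proof.** Assign to $Z$ the graph $(F_{\mathrm{An}(Z)})^Z$ if $Z$ lies in a branch, and the complete graph otherwise. By Lemmas 5 and 10 this is a system. Its graphoid consists of the triples satisfying the criterion, and it contains $J$ by Lemma 9. So every triple of $\bar J$ satisfies the criterion.

For the converse, let $(G_Z)$ be the system of $\bar J$. The inclusions $G_{S_v}\subseteq H_v$ hold after step 2 of Algorithm 1, and step 3 preserves them by Definition 2. We prove two facts about an admissible set $U$.

(a) *If $v\in U$ has no child in $U$, then its neighbours in $G_U$ lie in $\mathrm{pa}(v)$.*

For $w\in U$, put $U_w=U\cap\{1,\dots,w\}$. Since $\mathrm{pa}(w)\subseteq U_w\subseteq S_w$, Lemma 3 shows that the neighbours of $w$ in $G_{U_w}$ lie in $\mathrm{pa}(w)$. Start from $U_v$ and add the remaining elements $w$ in increasing order. The vertex $v$ is not adjacent to $w$ in $G_{U_w}$, so it keeps its neighbours.

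(b) *If $U'\subseteq U$ is admissible, $x,y\in U'$ and $\mathrm{ch}_{U'}(x,y)=\mathrm{ch}_U(x,y)$, then $xy$ has the same status in $G_U$ and $G_{U'}$.*

Remove the elements of $U\setminus U'$ in decreasing order. Each has no child in the current set, which therefore stays admissible. None is a common child of $x,y$, so by (a) none is adjacent to both when it is removed.

Now let $xy$ be missing from $F_U$, with witness $S_t$. It is missing from $G_{S_t}$. Applying (b) to $S_t\cap U\subseteq S_t$ and to $S_t\cap U\subseteq U$, we see that it is missing from $G_U$. Thus $G_U\subseteq F_U$. Lemma 3 gives $G_X\subseteq(F_{\mathrm{An}(X)})^X$, which proves the converse. □

### 3.3. Algorithm for the fast closure

For $\theta=(A,B,C)\in\bar J$, the procedure $\mathrm{Expand}(\theta)$ looks for $v\notin A\cup B$ such that
$$(A\cup\{v\},B,C\setminus\{v\})\quad\text{or}\quad(A,B\cup\{v\},C\setminus\{v\})$$
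belongs to $\bar J$. It replaces $\theta$ by that triple, and repeats as long as possible. Membership is tested by Theorem 11.

**Algorithm 2** Fast closure of a hierarchical set

1. Set $M=\emptyset$ and put the triples of $J$ in a queue.
2. While the queue is not empty, remove a triple $\theta$. If $\theta\not\sqsubseteq M$, add $\tau=\mathrm{Expand}(\theta)$ to $M$, and then enqueue the members of $\mathrm{Der}(\tau,\tau')$ for all $\tau'\in M$.
3. Return $M$.

**Theorem 12.** *For hierarchical $J$, Algorithm 2 returns $J_*$ in time polynomial in $n$, $|J|$ and $|J_*|$.*

**Proof.** Suppose that $\theta$ lies strictly below $\theta'\in\bar J$. Then one of the first two components of $\theta'$ has an additional element $v$, and the corresponding replacement still lies below $\theta'$. Hence Expand ends, after at most $n$ replacements, at an element of $J_*$ above $\theta$.

This element is new, because $\theta\not\sqsubseteq M$. So at most $|J|+12|J_*|^2$ triples enter the queue. At the end, $\{\theta:\theta\sqsubseteq M\}$ contains $J$ and is a graphoid by Proposition 1. It therefore equals $\bar J$, and $M=J_*$. □

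For $|J|=2$, the output is the fast closure described by [2, Theorem 29].

## 4. Closure for three supports

The simplest arrangement that is not hierarchical consists of two disjoint nonempty sets $Y,L$ and their union. We show that it can encode any exponential-time computation. The reduction passes through circuits and then through graphs whose vertices can be switched off.

### 4.1. Circuits

Let $Q$ be a finite set of *bits*. A *state* is a subset $s\subseteq Q$. A *circuit* is a directed multigraph, possibly with cycles, whose nodes and arcs are called *gates* and *wires*. Each gate $y$ has a set of states $\mathrm{val}(y)$. These sets are the least solution of the following equations.

| Gate | Inputs | Value |
|---|---|---|
| literal $v$ | none | $\{s:v\in s\}$ |
| literal $\neg v$ | none | $\{s:v\notin s\}$ |
| buffer | $h$ | $\mathrm{val}(h)$ |
| $\wedge$ | $h,h'$ | $\mathrm{val}(h)\cap\mathrm{val}(h')$ |
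| $\vee$ | $h,h'$ | $\mathrm{val}(h)\cup\mathrm{val}(h')$ |
| $\exists v$ | $h$ | $\{s:s\cup\{v\}\in\mathrm{val}(h)\text{ or }s\setminus\{v\}\in\mathrm{val}(h)\}$ |

The following is a standard encoding of alternation.

**Lemma 13.** *Given a circuit, a gate $y_0$ and a state $s_0$, it is EXPTIME-hard to decide whether $s_0\in\mathrm{val}(y_0)$.*

**Proof.** EXPTIME equals alternating polynomial space [3]. Take such a machine, with two successors for each non-halting configuration. Encode its configurations on a given input by bit strings of polynomial length, and let $Q$ consist of three registers $\mathbf x,\mathbf y,\mathbf z$ of that length.

Let $\mathrm{Acc}(\mathbf z)$ say that $\mathbf z$ is an accepting halting configuration. Let $\mathrm{Step}(\mathbf x,\mathbf y,\mathbf z)$ say that either $\mathbf z$ is universal with successors $\mathbf x,\mathbf y$, or $\mathbf z$ is existential and $\mathbf x=\mathbf y$ is one of its successors. Both have Boolean formulas of polynomial size, with negations only on bits. The equation
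$$y_0=\mathrm{Acc}(\mathbf z)\vee\exists\mathbf x\,\exists\mathbf y\,\big[\mathrm{Step}(\mathbf x,\mathbf y,\mathbf z)\wedge\exists\mathbf z(y_0\wedge\mathbf z=\mathbf x)\wedge\exists\mathbf z(y_0\wedge\mathbf z=\mathbf y)\big]$$
defines a circuit of polynomial size. Its least solution consists of the states whose $\mathbf z$-register leads to acceptance. Choose $s_0$ with the initial configuration in that register. □

We normalize the circuit as follows. Attach a new buffer to the output of $y_0$, subdivide every wire by four buffers, and add to $Q$ an unused bit $g\notin s_0$. Then:

- (N1) at least one end of every wire is a buffer;
- (N2) the underlying undirected multigraph has no cycle of length at most four.

Fix a wire $y_0\to x_0$ with $x_0$ a buffer. Write $\mathrm{In}(x)$ for the set of inputs of $x$, and $\mathrm{In}^2(x)$ for the set of inputs of those inputs.

### 4.2. Controlled graphs

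**Definition 14.** A *controlled graph* consists of a graph $H$ on a set $V$, a partition of $V$ into *blocks*, and for each vertex a set of blocks called its *controllers*. Each block induces a star with a specified centre. The centres are pairwise nonadjacent, and all other vertices have degree at most four.

A *configuration* is a union $U$ of blocks. A vertex of $U$ is *off* if one of its controllers is not contained in $U$. A *model* assigns to each configuration $U$ a graph $F_U$ on $U$ so that:

- (M1) $F_V\subseteq H$;
- (M2) a vertex that is off in $U$ has no $F_U$-neighbour outside its block;
- (M3) $F_U\rhd F_{U\setminus K}$ for every block $K\subseteq U$.

A model is *solid* if each block contained in $U$ induces its full star in $F_U$, for every $U$.

As in Lemma 3, property (M3) gives $F_U\rhd F_{U'}$ for all configurations $U'\subseteq U$.

To build a controlled graph from the circuit, we first give every gate $x$ a family of *obstacles*. Each obstacle is a set of gates and bits.

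- A literal $v$ has the obstacle $\{v\}$.
- A literal $\neg v$ has the obstacles $\{v\}$ and $\{v,g\}$.
- A non-literal gate $x$ has the obstacle $\{h\}$ for each gate $h\notin\mathrm{In}(x)\cup\{x\}$.
- A non-literal gate $x$ also has obstacles for each bit $v$, except the quantified bit when $x$ is an $\exists$ gate. If $x$ is a buffer fed by an $\wedge$ gate with inputs $h,h'$, they are $\{v,h\}$ and $\{v,h'\}$. Otherwise there is the single obstacle $\{v\}\cup\mathrm{In}^2(x)$.

By (N1), obstacles have at most three elements. By (N2), no obstacle of $x$ contains $x$ or an input of $x$.

Every gate or bit $w$ becomes the centre of a block $K_w$. For each gate $x$ and each obstacle $O$ of $x$, add a new leaf, called a *port*, to every star $K_w$ with $w\in O$. Join these new ports and $x$ into an *obstacle clique*. The graph $H$ consists of the stars and the obstacle cliques. In particular, wires are missing from $H$.

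The controllers of a port are the other blocks meeting its clique. A gate $\neg v$ has the controller $K_v$. No other vertex has a controller. This is a controlled graph of polynomial size.

We denote by $(\Omega,s)$ the configuration in which $\Omega$ is the set of absent gates and $s$ is the set of present bits. A present gate $x$ is *held by* $w$ if some obstacle of $x$ contains $w$ and is entirely present.

**Lemma 15.** *In every model, if $s\in\mathrm{val}(y)$, then every wire $y\to x$ is missing in the configuration $(\emptyset,s)$.*

**Proof.** We first show the following, in any configuration containing a gate $x$ and another centre $w$.

(∗) *If $x$ is not held by $w$, and either $w$ is a bit or the pair $xw$ is missing, then $x$ has no neighbour in $K_w$.*

By (M1) and (M3), a vertex all of whose $H$-neighbours are present has no other neighbours. This applies to a bit $w$, whose $H$-neighbours lie in $K_w$. It also applies to a port of $K_w$ that is not off. Such a port is $H$-adjacent to $x$ only if $x$ is held by $w$. Ports that are off are covered by (M2). This proves (∗).

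We now use induction on the stage at which $s$ enters $\mathrm{val}(y)$. Every wire is missing in $(\emptyset,Q)$ by (M1).

If $y$ is a positive literal, it has no neighbours in the blocks of $Q\setminus s$, by (∗), and we remove these blocks. If $y$ is a negative literal, it is off in $(\emptyset,s)$.

Let $y$ be non-literal. There is a set $I\subseteq\mathrm{In}(y)$ such that $hy$ is missing in $(\emptyset,s)$ for all $h\in I$, where $I$ consists of both inputs if $y$ is an $\wedge$ gate, and of one input otherwise. This is the induction hypothesis, except for a gate $\exists v$. In that case we also use that $y$ has no neighbour in $K_v$, so its input wire has the same status in $(\emptyset,s\cup\{v\})$ and $(\emptyset,s\setminus\{v\})$.

Compare the consecutive configurations in the sequence
$$(\emptyset,Q),\qquad(I,Q),\qquad(I,s),\qquad(\emptyset,s).$$
In the first and the last, (∗) shows that $y$ has no neighbours in the blocks of $I$. In the second, $x$ is held by no bit, since every obstacle of $x$ containing a bit meets $I$. So there $x$ has no neighbours in the blocks of bits. By (M3), the pair $yx$ has the same status in all four configurations, and hence is missing in the last. □

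**Lemma 16.** *If $s_0\notin\mathrm{val}(y_0)$, then some solid model has the edge $y_0x_0$ in $(\emptyset,s_0)$.*

**Proof.** For a wire $y\to x$, start with the set $\mathrm{val}(x)$ if $x$ is an $\exists$ gate, and with $\mathrm{val}(y)$ otherwise. Unless $y$ is a positive literal, add all states containing $g$. Call the result $T_{yx}$.

Say that a set of inputs *satisfies* a non-literal gate if it contains both inputs, for an $\wedge$ gate, or if it is nonempty, for any other gate. The circuit equations and (N1) give:

- (T1) $Q\in T_{yx}$;
- (T2) membership in $T_{yx}$ does not depend on the bit $v$ if $x$ or $y$ is a gate $\exists v$;
- (T3) if $y$ is non-literal and $\{h\in\mathrm{In}(y):s\in T_{hy}\}$ satisfies $y$, then $s\in T_{yx}$.

Let both ends of a wire $y\to x$ be present in $(\Omega,s)$. If $y$ is a literal, call the wire *lit* when $s\in T_{yx}$. Otherwise call it lit when both of the following hold:

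1. $\Omega\subseteq\mathrm{In}(x)\cup\mathrm{In}(y)$;
2. $s\in T_{yx}$, or the set $\{h\in\mathrm{In}(y):h\in\Omega\text{ or }s\in T_{hy}\}$ satisfies $y$.

By (T3), if no input of $y$ is absent, condition 2 just says that $s\in T_{yx}$.

Let the graph of a configuration consist of its stars, its entirely present obstacle cliques, and its wires that are *not* lit. Then $y_0x_0$ is an edge in $(\emptyset,s_0)$. Property (M1) follows from (T1). Property (M2) is clear for ports. If a gate $\neg v$ is off, then all its obstacles are incomplete and all its wires are lit, so (M2) holds for it too.

To prove (M3), remove a block $K_w$ from $(\Omega,s)$. If an edge of an obstacle clique disappears while its ends remain, both ends were adjacent to the vertex of that clique in $K_w$. It remains to consider a wire $y\to x$ whose status changes, where $w\ne x,y$. Note that a gate held by $w$ has a neighbour in $K_w$.

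*Case 1: $w$ is a gate.* Then $y$ is non-literal. If $w\notin\mathrm{In}(x)\cup\mathrm{In}(y)$, both ends are held by $w$. If $w\in\mathrm{In}(x)$, then $w\notin\mathrm{In}(y)$ by (N2), and the status cannot change.

Let $w\in\mathrm{In}(y)$. Then $x$ is held by $w$. A change of status requires condition 1 and $s\notin T_{wy}$. By condition 1 and (N2), no input of $w$ is absent. So the wire $w\to y$ is not lit, and $y$ is adjacent to $w$.

*Case 2: $w$ is a bit and $y$ is a literal.* The buffer $x$ has the obstacle $\{w\}$. If $y$ is the literal $v$, a change requires $w=v$. If $y$ is $\neg v$, it requires $w=v$, or else $w=g$ and $v\in s$. In each case $y$ is held by $w$.

*Case 3: $w$ is a bit and $y$ is non-literal.* A change requires condition 1. By (N2), the set $\Omega$ then misses $\mathrm{In}^2(y)$, and it meets $\mathrm{In}^2(x)$ only inside $\mathrm{In}(y)$.

If no input of $y$ is absent, (T2) shows that neither end is a gate $\exists w$. All of $\mathrm{In}^2(x)\cup\mathrm{In}^2(y)$ is present, so both ends are held by $w$.

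If an input of $y$ is absent, condition 2 can change only when $y$ is an $\wedge$ gate whose other input $h$ is present. Then $x$ is held through $\{w,h\}$, and $y$ is held through $\{w\}\cup\mathrm{In}^2(y)$. □

### 4.3. Reduction to three graphs

Given a controlled graph, create a new vertex $o$. For each $z\in V$, with controllers $K_1,\dots,K_r$ (possibly $r=0$), create a path
$$o,\ \alpha_{z,1},\ \beta_{z,1},\ \dots,\ \alpha_{z,r},\ \beta_{z,r},\ \gamma_z$$
whose vertices other than $o$ are new. The edge $\alpha_{z,i}\beta_{z,i}$ is called a *switch of* $K_i$. For each such switch, add a new leaf $\lambda_{z,i}$ to the star $K_i$.

Let $K^+$ denote the enlarged block $K$, and let $U^+$ be the union of the enlarged blocks of a configuration $U$. Put $Y=V^+$, let $L$ be the set of all vertices of the paths, and put $S=Y\cup L$. We define three graphs.

- $E_Y$, on $Y$, consists of $H$ and the new star edges.
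- $E_L$, on $L$, consists of the path edges other than switches.
- $E_S$, on $S$, consists of the enlarged stars, all path edges, and all edges $z\gamma_z$, $\lambda_{z,i}\alpha_{z,i}$ and $\lambda_{z,i}\beta_{z,i}$.

In $E_S$ there are no edges between different enlarged blocks, and each vertex of $L$ has neighbours in at most one of them.

For a configuration $U$, let $\Gamma_U$ be the subgraph of $E_S$ induced on $U^+\cup L$, with the switches of absent blocks deleted. For $z\in U$, the vertex $\gamma_z$ is connected to $o$ inside $\Gamma_U[L]$ exactly when $z$ is not off.

**Lemma 17.** *If a system satisfies $G_X\subseteq E_X$ for $X=S,Y,L$, then its graphs on configurations form a model.*

**Proof.** Lemma 3 gives (M3), and it gives $G_V\subseteq(E_Y)^V=H$, which is (M1).

For (M2), start from $G_{U^+\cup L}\subseteq(E_S)^{U^+\cup L}$. Every edge of the right-hand graph that is not in $\Gamma_U$ has an end $\ell\in L$ that is $E_S$-adjacent to an absent enlarged block. Such an $\ell$ has no neighbour in $U^+$ in the right-hand graph. By Lemma 3, it has the same neighbours in $G_{U^+\cup L}$ as in $G_L\subseteq E_L$. Therefore $G_{U^+\cup L}\subseteq\Gamma_U$, and so $G_{U^+}\subseteq(\Gamma_U)^{U^+}$.

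If $z$ is off, the component of $\gamma_z$ in $\Gamma_U[L]$ contains no other $\gamma_{z'}$. Hence, in $G_{U^+}$, the vertex $z$ has no neighbour in $U$ outside its own block.

Finally, each $\lambda$-vertex of $U^+$ has at most one neighbour in $G_{U^+}$, because $G_Y\rhd G_{U^+}$ and its only $E_Y$-neighbour is present. It cannot be interior to a path. So every edge of $G_U$ is an edge of $G_{U^+}$, and (M2) follows. □

**Lemma 18.** *For every solid model $(F_U)$ there is a system with $G_X\subseteq E_X$ for $X=S,Y,L$, and with $G_U=F_U$ for all configurations $U$.*

**Proof.** Let $F_U^+$ be $F_U$ together with the new star edges. These graphs satisfy (M3) for the enlarged blocks. In this proof, the blocks are the enlarged blocks and the singletons of $L$.

Define the *home* of $x\in U^+\cup L$ as follows. For $x\in L$, it is the component of $\Gamma_U[L]$ containing $x$. For $x\in U^+$, it is the component containing the neighbours of $x$ in $L$. By (M2), the ends of an $F_U^+$-edge between different blocks have the same home, namely the component of $o$.

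For $M\subseteq L$, say that $x$ *reaches* $y$ if $\Gamma_U$ joins them by a path with interior in $L\setminus M$. Vertices of different blocks that reach each other have the same home. Moreover, the home of $x\in U^+\cup M$ meets $M$ exactly when $x$ belongs to $M$ or reaches an element of $M$.

Define a graph $\Phi_{U,M}$ on $U^+\cup M$. Inside each enlarged block it is the star. The neighbours of $x$ outside its block are:

- its $F_U^+$-neighbours, if its home misses $M$;
- the vertices of $U^+\cup M$ that it reaches, if its home meets $M$.

This relation is symmetric, since in both cases the two vertices have the same home. We show that removing one block gives the relation $\rhd$. Let $x$ lie outside that block and have no neighbour in it.

*Removal of $r\in M$.* If $r$ is not in the home of $x$, nothing changes for $x$. Otherwise $x$ does not reach $r$, so it reaches the same vertices afterwards, and its home still meets $M\setminus\{r\}$. Its neighbours are unchanged.

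*Removal of $K^+$.* If the home of $x$ misses $M$, so does its new home, which is a subset of the old one. Then (M3) for the graphs $F_U^+$ applies.

If the home of $x$ meets $M$, then $x$ reaches no vertex of $K^+$. No path from $x$ with interior in $L\setminus M$ uses a switch of $K$. Indeed, from the first end of that switch we could step to its $\lambda$-vertex, which lies in $K^+$. So $x$ reaches the same vertices afterwards, its new home meets $M$, and its neighbours are unchanged.

Now, for $Z\subseteq S$, let $U^+\cup M$ be the union of the blocks meeting $Z$, and put $G_Z=(\Phi_{U,M})^Z$. Blocks are connected, so this is a system by Lemma 5. By construction, $G_S=E_S$, $G_L=E_L$ and $G_Y=F_V^+\subseteq E_Y$. For a configuration $U$ we get $G_U=(F_U^+)^U=F_U$. □

### 4.4. Number of triples

The last step adapts the covering argument of Alon [1]. Say that $(A,B,C)$ *covers* the pairs with one end in $A$ and the other in $B$.

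**Lemma 19.** *Let $E$ be a graph on a set $X$, with $|X|\ge2$, in which every edge has an end of degree at most four. In polynomial time one can find $O(\log|X|)$ triples with support $X$ that together cover exactly the missing pairs of $E$.*

**Proof.** Orient every edge away from an end of degree at most four. Colour the vertices independently and uniformly with $1,2,3$. Let $A$ consist of the vertices of colour $1$ all of whose out-neighbours have colour $3$. Define $B$ likewise with colour $2$. No edge joins $A$ to $B$.

A missing pair $xy$ has $x\in A$ and $y\in B$ with probability at least $3^{-10}$, and this event depends on at most ten colours. Fix the colours one at a time by conditional expectations. This produces a triple $(A,B,X\setminus(A\cup B))$ covering at least a fraction $3^{-10}$ of the missing pairs not yet covered. After $O(\log|X|)$ rounds none remains. □

**Theorem 20.** *There is a constant $c$ such that graphoid implication is EXPTIME-complete, under polynomial-time many-one reductions, on instances satisfying both of the following conditions:*

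1. *$S$ is the disjoint union of sets $Y,L$, and every triple of $J$ has support $S$, $Y$ or $L$;*
2. *$|J|\le c\log_2 n$.*

**Proof.** Start from an instance of Lemma 13, and build the controlled graph and then $E_S,E_Y,E_L$. In these three graphs only $o$ and the centres can have degree greater than four, and they are pairwise nonadjacent. Apply Lemma 19 to each graph, and let $J$ be the set of all resulting triples. By Proposition 4, a graphoid contains $J$ exactly when its system satisfies $G_X\subseteq E_X$ for $X=S,Y,L$.

Let $U_0$ be the configuration $(\emptyset,s_0)$, and put
$$\theta=(\{y_0\},\{x_0\},U_0\setminus\{x_0,y_0\}).$$
If $s_0\in\mathrm{val}(y_0)$, Lemmas 17 and 15, applied to the system of $\bar J$, give $\theta\in\bar J$. Otherwise, Lemmas 16 and 18 give a graphoid that contains $J$ but not $\theta$. All the constructions take polynomial time. □

## 5. Complexity results

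A *pattern* is a family $\Pi$ of subsets of $\{1,\dots,r\}$. It lists the regions of the Venn diagram of $r$ supports that are allowed to contain variables. An instance *of pattern $\Pi$* comes with a map $\pi:S\to\Pi$ such that every support of $J$ is one of the sets
$$X_i=\{v\in S:i\in\pi(v)\}.$$
The queried triple is unrestricted.

**Theorem 21.** *Let $\Pi$ be a pattern. If any two members of $\Pi$ are disjoint or comparable, graphoid implication for instances of pattern $\Pi$ is decidable in polynomial time. Otherwise it is EXPTIME-complete, even with $O(\log n)$ premises having at most three supports.*

**Proof.** In the first case, let $u,v$ lie in a common support. Then $\pi(u)$ and $\pi(v)$ meet, so they are comparable, and hence so are $\sigma(u)$ and $\sigma(v)$. Thus $J$ is hierarchical and Theorem 11 applies.

In the second case there are $P,P'\in\Pi$ and indices $i\in P\cap P'$, $j\in P\setminus P'$ and $l\in P'\setminus P$. In an instance of Theorem 20, map $Y$ to $P$ and $L$ to $P'$. Then $X_i=S$, $X_j=Y$ and $X_l=L$. □

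Since $\mathrm P\neq\mathrm{EXPTIME}$, the two cases are distinct without any complexity assumption. We finally measure the cost in terms of the number of premises.

**Theorem 22.** *Graphoid implication from $k$ triples on $n$ variables is decidable in time $2^{O(4^k)}n^{O(1)}$. There is $\varepsilon>0$ such that no deterministic algorithm decides it in time $2^{2^{\varepsilon k}}n^{O(1)}$, even when the premises have at most three supports.*

**Proof.** The components of the premises divide $S$ into at most $4^k$ classes. Close $J$ under $\mathrm{Der}$. By Proposition 1, all components produced are unions of classes, so the resulting set $M$ has at most $4^{4^k}$ members. By the same proposition, $\bar J=\{\theta:\theta\sqsubseteq M\}$. This is essentially algorithm FC2 of [2], and it gives the upper bound.

By the time hierarchy theorem, some language in EXPTIME is not decidable in time $O(2^m)$ on inputs of length $m$. Theorem 20 reduces it to instances with $n\le m^d$ and $k\le cd\log_2m$, for a constant $d$ and all large $m$. With $\varepsilon=1/(2cd)$, an algorithm as in the statement would decide this language in time $2^{\sqrt m}m^{O(1)}$, a contradiction. □

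## 6. Conclusions

The efficient treatment of two statements in [2] extends to any number of statements with hierarchical supports. Among intersection patterns of supports, this is the exact limit of polynomial-time implication. With three supports, no representation of the closure of $k$ statements can in general be both built and queried in less than doubly exponential time in $k$, even allowing a polynomial factor in $n$.

Two questions remain. We have not determined the optimal constant in the second exponent of Theorem 22. Also, both parts of the proof use the intersection rule G5, so the corresponding classification for semi-graphoids is not settled here.
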